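# Near-Optimal Passive Paper Bidding for the Final Assignment when Bid Probabilities Are Small

Claude

*Autonomous unpublished manuscript*

## Abstract

In conference peer review, reviewers bid on papers from an ordered list, and the bids are used to compute an assignment. Fiez, Shah and Ratliff optimized the lists for the number of bids per paper. They asked how to optimize bidding and assignment jointly, and how to choose all lists in advance. We address the two questions together.

We present a polynomial-time algorithm, GAMMA, that fixes all lists in advance so as to maximize the expected score of the final assignment. Suppose that loads are bounded, scores lie in $[0,1]$, and every bid probability is at most $p$. Then GAMMA is within $O(p^{1/3})$ per reviewer and paper of the best lists fixed in advance, for every similarity matrix and every model of position bias. This holds when pairs without a bid score zero and, up to an extra term, when their scores follow a community model. An error of order $p^2$ is NP-hard to avoid.

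The algorithm rests on a hidden concavity. Up to the same error, the expected optimal assignment equals a linear program in which bids are deterministic and capacities are independent Gamma variables.

## 1 Introduction

A conference collects bids in order to assign papers to reviewers who are willing to review them. Reviewers tend to bid on what they see first, so the order of display shapes the bids and hence the assignment. Fiez, Shah and Ratliff (2020) formalized the choice of these orderings. Their algorithm SUPER\* balances a concave function of each paper's bid count against the relevance of the lists to the reviewers.

Bid counts are only a proxy, because a reviewer who bids on forty papers will still review just a few. Fiez et al. accordingly list the joint optimization of bidding and assignment as an open problem. They also pose the *passive* problem of choosing every ordering before bidding opens. Passive orderings need no computation when a reviewer arrives, and their performance does not depend on the order of arrivals.

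The joint objective is hard to work with. It is the expected optimum of a weighted matching problem on a random graph, and it is not submodular in the bids. If reviewer $i'$ has bid on paper $j$ and all loads are one, then a bid by $i$ on $j$ adds nothing, and neither does a bid by $i'$ on $j'$. The two together add a review. General tools such as submodular maximization over reviewers (Calinescu et al., 2011) and correlation-gap rounding (Yan, 2011) lose a constant factor. We show that when individual bids are unlikely, the passive joint problem can be solved almost exactly.

### 1.1 Our contributions

**Problem formulation (Section 2).** We keep the bidding model and the reviewer-side gain of Fiez et al. We replace their paper-side gain by the score of the optimal assignment.

**Algorithm design (Section 3).** GAMMA solves one linear program and rounds its solution to one ordering per reviewer.

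**Theoretical results (Section 4).** Let there be $n$ reviewers and $d$ papers, with bounded loads, scores in $[0,1]$ and bid probabilities at most $p$.

- If pairs without a bid score zero, the expected assignment score of GAMMA is within $O(p^{1/3}(n+d))$ of the passive optimum. Theorem 1 also covers the reviewer-side gain and community-structured scores for pairs without a bid.
- The expected optimal score of the bids is within $O(p^{1/3}(n+d))$ of an explicit concave function of the bid probabilities (Theorem 2). There is no assumption on degrees or on the structure of the matrices.
- For each fixed $p$, achieving error $cp^2(n+d)$ is NP-hard, for an absolute constant $c>0$ (Theorem 3).
- Orderings that are optimal for bid counts can achieve an arbitrarily small fraction of the passive optimum (Theorem 4).

### 1.2 Related Work

Reviewer assignment is usually studied with the scores given (Charlin and Zemel, 2013; Stelmakh et al., 2021). Meir et al. (2021) steer bids through prices. Outside peer review, Liu et al. (2025) choose recommendations that may be rejected before a matching is computed. Ahmadian et al. (2026) choose a few edges per arriving vertex so as to preserve a large matching. We know of no published approximation scheme for designing the edge probabilities of a weighted, capacitated matching problem.

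Theorem 2 belongs to the study of random matchings. Limits are known for sparse random graphs (Karp and Sipser, 1981; Bordenave et al., 2013) and for random assignment (Aldous, 2001). Enriquez et al. (2024) treat independent weights on graphs that converge to trees, and Ameen et al. (2026) derive a variational formula for an unweighted two-type block model. Nuti and Vondrák (2023) bound the matching size from below for vanishing edge probabilities in the matching polytope. Optimizing over orderings requires more: a finite-size formula that is uniform over weighted instances and concave in the probabilities.

Several ingredients are borrowed. Independent exponential clocks on rows and columns appear in the urn formulas for rank-one assignment problems (Buck et al., 2002; Wästlund, 2005). Our marginal values are those of the cavity method, as in Aldous (2001). Weakening correlations by a small random perturbation follows the pinning idea of Montanari (2008). Rounding along short alternating paths follows Arora et al. (2002) and Chekuri et al. (2011). The hardness reduction adapts that of Lenstra et al. (1990).

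## 2 Problem Formulation

Reviewer $i\in[n]$ and paper $j\in[d]$ have a known similarity $S_{ij}$. Reviewer $i$ is shown an ordering $\pi_i$, in which paper $j$ has position $\pi_i(j)$.

**Reviewer bidding model.** Reviewer $i$ bids on paper $j$ with probability $f(\pi_i(j),S_{ij})$, independently over pairs. The function $f$ is known and arbitrary. We are given $p\in(0,1]$ with $f(k,S_{ij})\le p$ for all $i,j,k$. We write $\delta=p^{1/3}$, which we may take to be rational.

**Gain function (objective).** An *assignment* is a set of reviewer–paper pairs that contains each reviewer at most $\ell$ times and each paper at most $r$ times. A pair scores $w_{ij}$ if $i$ bid on $j$. Otherwise it receives a *fallback score* $w^0_{ij}$, where $0\le w^0_{ij}\le w_{ij}\le1$.

The assignment gain $\mathcal G_a$ is the largest total score of an assignment, computed after all bids are in. The reviewer-side gain is $\mathcal G_r=\sum_{i,j}\gamma(\pi_i(j),S_{ij})$ for a given $\gamma\ge0$. For a given $\lambda\ge0$, the overall gain is
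$$\mathcal G=\mathcal G_a+\lambda\mathcal G_r .$$

**Fallback scores.** We say that $w^0$ has *$m$ communities* if the reviewers and the papers can each be partitioned into at most $m$ groups so that $w^0_{ij}$ depends only on the groups of $i$ and $j$. This places no further condition on $S$ or $w$.

**Benchmark.** $\mathrm{OPT}$ is the largest value of $\mathbb E[\mathcal G]$ over orderings chosen before bidding opens. Throughout, $O(\cdot)$ hides factors that depend only on $\ell$ and $r$.

## 3 Algorithm

### 3.1 A Surrogate for the Assignment

Regard reviewers and papers as vertices, with capacity $b_v=\ell$ for a reviewer and $b_v=r$ for a paper. For a bipartite graph $G$, let $\nu(G;w)$ be the largest weight of a set of its edges that respects these capacities.

Give each vertex $v$ an independent variable $\Theta_v$, distributed as a sum of $b_v$ independent exponentials of mean one. For a matrix $x$ of bid probabilities, define
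$$A(x,w)=\sup\ \sum_{i,j}w_{ij}\,\mathbb E\,y_{ij}(\Theta_i,\Theta_j).$$
The supremum is over measurable functions $y_{ij}$ that satisfy, for almost all $s,t>0$,
$$0\le y_{ij}(s,t)\le x_{ij},\qquad \sum_j\mathbb E\,y_{ij}(s,\Theta_j)\le s,\qquad \sum_i\mathbb E\,y_{ij}(\Theta_i,t)\le t. \tag{1}$$
The constraints are jointly linear in $(x,y)$, so $A$ is concave in $x$.

### 3.2 Intuition Behind the Algorithm

The usual relaxation replaces each bid by its probability and keeps the capacities. This is inaccurate even as $p\to0$. For $n=d$, $\ell=r=1$, $w\equiv1$ and $x_{ij}=1/d$, it gives $d$, while the true value is about $0.544\,d$ (Karp and Sipser, 1981).

The correction comes from a single paper. If it receives a Poisson number of usable bids with mean $\mu$, the expected number of slots it fills is
$$\mathbb E\min\{\mathrm{Poisson}(\mu),r\}=\mathbb E\min\{\mu,\Theta_j\}.$$
Random bids against a fixed capacity thus behave like deterministic bids against a random capacity. Theorem 2 shows that this exchange can be made at all vertices at once, although every bid affects two of them.

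### 3.3 Formal Algorithm Description

Let $K=\lceil\delta^{-2}\rceil$. For each vertex $v$ and level $a\in[K]$, let $\theta_v(a)\ge0$ be a rational number that lies below the $\frac{a-1}{K}$ quantile of $\Theta_v$ by at most $\delta$.

The program has three families of nonnegative variables:

- $z_{ijk}$ represents the probability that reviewer $i$ sees paper $j$ in position $k$;
- $y_{ij}(a,a')$ is the discretized version of the functions in (1);
- $g_{ij}$ represents the use of a pair at its fallback score.

Write $x_{ij}=\sum_kz_{ijk}f(k,S_{ij})$ and $\bar y_{ij}=K^{-2}\sum_{a,a'}y_{ij}(a,a')$. The program maximizes
$$\sum_{i,j}\big(w_{ij}\bar y_{ij}+w^0_{ij}g_{ij}\big)+\lambda\sum_{i,j,k}z_{ijk}\,\gamma(k,S_{ij})$$
subject to each $z_i=(z_{ijk})_{j,k}$ being doubly stochastic, and
$$y_{ij}(a,a')\le x_{ij},\qquad \frac1K\sum_{j,a'}y_{ij}(a,a')\le\theta_i(a),\qquad \frac1K\sum_{i,a}y_{ij}(a,a')\le\theta_j(a'), \tag{2}$$
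$$\sum_j(\bar y_{ij}+g_{ij})\le\ell,\qquad \sum_i(\bar y_{ij}+g_{ij})\le r. \tag{3}$$

> **Algorithm 1: GAMMA**
> 1. Solve the linear program.
> 2. Independently for each reviewer $i$, round $z_i$ to a partial permutation matrix $Z_i$ using Lemma 2 in Appendix A.1.
> 3. Extend $Z_i$ arbitrarily to an ordering $\pi_i$, and show it whenever reviewer $i$ arrives.
> 4. When bidding closes, compute a maximum-score assignment.

The rounding in step 2 matters. The program assumes that a reviewer's attention is close to its average in every draw, and an arbitrary decomposition of $z_i$ into permutations need not ensure this.

## 4 Theoretical Results

All proofs are in Appendix A.

### 4.1 Near-Optimality Among Passive Orderings

**Theorem 1.** *Suppose that all bid probabilities are at most $p$ and that $w^0$ has $m$ communities. Then GAMMA runs in time polynomial in the input size and $1/p$, and*
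$$\mathbb E[\mathcal G]\ \ge\ (1-7p^{1/3})\,\mathrm{OPT}-O\big(p^{1/3}(n+d)\big)-O\Big(\sqrt{m(n+d)\log(2/p)}\Big).$$
*The last term is absent if $w^0=0$.*

Thus, if $\mathrm{OPT}$ is at least a constant times $n+d$ and $m\log(2/p)=o(n+d)$, the approximation ratio tends to one as $p\to0$.

The theorem also applies to the rule "similarity plus a bonus for a bid" when similarities have low rank, as Fiez et al. observed for ICLR 2018. Suppose $w^0_{ij}$ is an inner product of vectors in the unit ball of $\mathbb R^D$. Covering the ball approximates $w^0$ entrywise within $O(\eta)$ by a matrix with $(3/\eta)^D$ communities. Running GAMMA on that approximation costs a further $O(\eta d)$.

The main step in the proof is the following.

**Theorem 2.** *Let $G$ contain each pair $(i,j)$ independently with probability $x_{ij}\le p$, and let $w\in[0,1]^{n\times d}$. Then*
$$\big|\mathbb E\,\nu(G;w)-A(x,w)\big|\le 25\,r\,p^{1/3}(n+d).$$

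### 4.2 Hardness, and Suboptimality of Bid Counts

Unless $\mathrm P=\mathrm{NP}$, the error of an efficient algorithm cannot decay faster than a power of $p$.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every fixed rational $p\in(0,1]$, it is NP-hard to approximate $\mathrm{OPT}$ within $cp^2(n+d)$ on instances with bid probabilities at most $p$. This holds with $\ell=r=1$, $w\equiv1$, $w^0=0$ and $\lambda=0$.*

Optimizing bid counts, even exactly, does not substitute for Theorem 1.

**Theorem 4.** *For all $\varepsilon\in(0,1/2]$ and $p>0$, there is an instance with bid probabilities at most $p$, $\ell=r=1$, $w\equiv1$, $w^0=0$, $\lambda=0$ and $\mathrm{OPT}\ge d/10$ that has the following property. Every passive choice of orderings that maximizes the expected number of papers with a bid has $\mathbb E[\mathcal G]\le\varepsilon d$.*

Appendix B compares the passive optimum with adaptive policies. It also extends Theorem 1 to reviewers who may not show up or who filter their lists.

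## 5 Discussion

When bid probabilities are small, passive orderings can be optimized for the assignment itself with one linear program. The guarantee is asymptotic in $p$. Its constants are too large to certify performance at the scale of current conferences, and we have run no experiments.

Three questions remain open.

- Theorems 1 and 3 leave the best exponent of $p$ between $1/3$ and $2$.
- We do not know whether Theorem 1 extends to arbitrary fallback scores.
- Our benchmark is passive. Against adaptive policies we prove only the constant factor of Appendix B.1.

## A Proofs

### A.1 Proof of Theorem 1: Near-Optimality of GAMMA

We show that the linear program nearly bounds $\mathrm{OPT}$ from above and that GAMMA nearly attains its value. The proof uses Theorem 2, which is proved independently in Section A.2, and four lemmas, which are proved in Section A.1.4. We may assume $7\delta<1$ and $m\le n+d$.

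#### A.1.1 Notation and Preliminaries

Let $(z,y,g)$ be the computed optimal solution. Write its value as $J=J_a+\lambda J_r$, where $J_a=\sum(w_{ij}\bar y_{ij}+w^0_{ij}g_{ij})$. For orderings $\pi$, let $x(\pi)$ be the matrix of bid probabilities and $G$ the graph of bids. For weights $w'$, let $A_K(x,w')$ be the maximum of $\sum w'_{ij}\bar y_{ij}$ subject to (2) alone.

Let $\mathcal R$ be the set of vertex prices $\rho\ge0$ with $\rho_i+\rho_j\ge w^0_{ij}$ for all pairs. For $\rho\in\mathcal R$, put
$$w^\rho_{ij}=(w_{ij}-\rho_i-\rho_j)^+,\qquad \Phi(\rho)=\sum_vb_v\rho_v+\nu(G;w^\rho).$$
Let $\mathcal N\subset\mathcal R$ consist of the prices that are constant on each community and are multiples of $\delta$ in $[0,1+\delta]$. Then $|\mathcal N|\le(2+1/\delta)^{2m}$.

**Lemma 1.** *For weights $w'$ in $[0,1]$, $\ A(x,w')-O(\delta(n+d))\le A_K(x,w')\le A(x,w')$.*

**Lemma 2.** *Given a rational doubly stochastic matrix $z$, one can sample in polynomial time a partial permutation matrix $Z$ with $(1-7\delta)z\le\mathbb EZ\le z$. Moreover $Z\le z+\xi$ for a random matrix $\xi$ such that, for every fixed matrix $\alpha$,*
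$$\mathbb E\langle\alpha,\xi\rangle^2\le\frac4\delta\sum_e\alpha_e^2z_e .$$

**Lemma 3.** *For the orderings $\pi$ of GAMMA and any fixed weights $w'$ in $[0,1]$,*
$$\mathbb EA_K(x(\pi),w')\ge\sum w'_{ij}\bar y_{ij}-O(\delta(n+d)).$$

**Lemma 4.** *For every graph of bids, $\ \mathcal G_a\ge\min_{\rho\in\mathcal N}\Phi(\rho)-\delta(n\ell+dr)-4m\ell r$.*

#### A.1.2 Bounding the Optimum

$\mathrm{OPT}$ is attained by deterministic orderings $\pi^*$. For every $\rho\in\mathcal R$, an assigned pair scores at most $\rho_i+\rho_j$, plus $w^\rho_{ij}$ if it carries a bid. Hence $\mathcal G_a\le\Phi(\rho)$. Theorem 2 and Lemma 1 give
$$\mathbb E\mathcal G_a\le\min_{\rho\in\mathcal R}\Big[\sum_vb_v\rho_v+A_K(x(\pi^*),w^\rho)\Big]+O(\delta(n+d)).$$
Now fix $z$ in the linear program to the permutation matrices of $\pi^*$, and dualize the constraints (3). By strong duality, the displayed minimum is the best value of $\sum(w_{ij}\bar y_{ij}+w^0_{ij}g_{ij})$ for this $z$. Therefore
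$$\mathrm{OPT}\le J+O(\delta(n+d)). \tag{4}$$

#### A.1.3 Bounding the Gain of GAMMA

Fix $\rho\in\mathcal R$. Apply Theorem 2 conditionally on the orderings, and then Lemmas 1 and 3. This gives
$$\mathbb E\Phi(\rho)\ge\sum_vb_v\rho_v+\sum_{i,j}w^\rho_{ij}\bar y_{ij}-O(\delta(n+d)).$$
By (3), $\sum_vb_v\rho_v\ge\sum_{i,j}(\rho_i+\rho_j)(\bar y_{ij}+g_{ij})$. Since $\rho\in\mathcal R$, it follows that
$$\mathbb E\Phi(\rho)\ge J_a-O(\delta(n+d)). \tag{5}$$
If $w^0=0$, then $0\in\mathcal R$ and $\mathcal G_a=\Phi(0)$, so (5) already bounds $\mathbb E\mathcal G_a$.

In general, the reviewers' bid sets are independent, and changing one of them changes $\Phi(\rho)$ by at most $\ell$. By the bounded differences inequality, $\Phi(\rho)$ is sub-Gaussian with variance proxy $n\ell^2/4$. Hence
$$\mathbb E\min_{\rho\in\mathcal N}\Phi(\rho)\ge\min_{\rho\in\mathcal N}\mathbb E\Phi(\rho)-\ell\sqrt{nm\ln(2+1/\delta)}.$$
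Together with (5) and Lemma 4, this shows that $\mathbb E\mathcal G_a$ is at least $J_a$ minus the two error terms of the theorem.

Finally, $\mathbb E\mathcal G_r\ge(1-7\delta)J_r$ by Lemma 2, since $\gamma\ge0$. Combining these bounds with (4) proves the inequality. The program has $O(nd^2+ndK^2)$ variables, which gives the running time. ∎

#### A.1.4 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Split the range of $\Theta_v$ into $K$ intervals of equal probability. For $s$ in interval $a$, put $s'=\theta_v(a)\le s$. A solution of (2), read as a step function, satisfies (1). Hence $A_K\le A$.

Conversely, take a solution of (1), multiply $y_{ij}(s,t)$ by $(s'/s)(t'/t)$, and average over each pair of intervals. The result satisfies (2). By (1), the loss in value is at most $\sum_v\mathbb E(\Theta_v-\Theta_v')$. Telescoping over the intervals gives
$$\mathbb E(\Theta_v-\Theta_v')\le\delta+\mathbb E[\Theta_v;\text{last interval}]\le\delta+\sqrt{\mathbb E\Theta_v^2/K}\le(b_v+2)\delta .\qquad∎$$

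**Proof of Lemma 2.** Round the entries of $z$ down to multiples of $2^{-H}$. A polynomially large $H$ makes each entry lose at most a $\delta$ fraction. We then run stages $\kappa=H,\dots,1$. At the start of stage $\kappa$, all entries are multiples of $2^{-\kappa}$, and all row and column sums are at most one.

Call an entry *odd* if it is an odd multiple of $2^{-\kappa}$. In every row and every column, pair up the odd entries, leaving at most one unpaired. The pairings link the odd entries into paths and even cycles.

Let $L_\kappa=\lceil(4/3)^\kappa/\delta\rceil$. In a path or cycle with $N>L_\kappa$ entries, *cut* $\lceil N/L_\kappa\rceil$ of them, cyclically spaced at most $L_\kappa$ apart and rotated uniformly at random. Each entry is cut with probability at most $2/L_\kappa$, and every remaining piece has at most $L_\kappa$ entries. Decrease each cut entry by $2^{-\kappa}$. Along each piece, alternately add and subtract $2^{-\kappa}$, starting with an independent fair sign.

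All entries are now nonnegative multiples of $2^{-\kappa+1}$. The sum of two paired entries does not increase. A row or column with an unpaired entry had sum at most $1-2^{-\kappa}$. So the invariant persists, and the final matrix $Z$ is a partial permutation matrix.

Let $\xi$ be the sum of all the alternating changes. All other changes are decreases, so $Z\le z+\xi$. The alternating changes have conditional mean zero, so the current matrix always has expectation at most $z$. An odd entry is at least $2^{-\kappa}$, and therefore
$$2^{-\kappa}\,\mathbb P(e\text{ is odd at stage }\kappa)\le z_e .$$
The expected loss of entry $e$ from cuts is thus at most $\sum_\kappa 2z_e/L_\kappa\le6\delta z_e$.

The contributions of different stages and pieces to $\langle\alpha,\xi\rangle$ are orthogonal. By Cauchy–Schwarz within each piece,
$$\mathbb E\langle\alpha,\xi\rangle^2\le\sum_\kappa L_\kappa2^{-\kappa}\sum_e\alpha_e^2z_e\le\frac4\delta\sum_e\alpha_e^2z_e .\qquad∎$$

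**Proof of Lemma 3.** Put $X_{ij}=\sum_kZ_{ijk}f(k,S_{ij})$, so that $X_{ij}\le x_{ij}(\pi)\le p$. Put $Y_{ij}(a,a')=y_{ij}(a,a')X_{ij}/x_{ij}$, with $0/0=0$. Then $Y_{ij}\le x_{ij}(\pi)$ and $(1-7\delta)y\le\mathbb EY\le y$. Let $U_v(a)$ be the left side of the capacity constraint in (2) for vertex $v$ and level $a$, evaluated at $Y$.

For a reviewer, $U_i(a)=\langle\alpha,Z_i\rangle$, where $\alpha$ has entries in $[0,p]$ and $\langle\alpha,z_i\rangle\le\theta_i(a)$. Lemma 2 gives
$$\mathbb E(U_i(a)-\theta_i(a))^+\le\sqrt{4p\,\theta_i(a)/\delta}=2\delta\sqrt{\theta_i(a)}.$$
For a paper, $U_j(a)$ is a sum of independent terms in $[0,p]$ and has mean at most $\theta_j(a)$. Its expected excess over $\theta_j(a)$ is therefore at most $\sqrt{p\,\theta_j(a)}$.

Multiply $Y_{ij}(a,a')$ by $\min\{1,\theta_i(a)/U_i(a)\}\cdot\min\{1,\theta_j(a')/U_j(a')\}$. This restores (2) and loses at most $\sum_vK^{-1}\sum_a(U_v(a)-\theta_v(a))^+$ in value. The average of $\theta_v(a)$ over $a$ is at most $b_v$, so the expected loss is $O(\delta(n+d))$. ∎

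**Proof of Lemma 4.** Consider the relaxed problem in which each bid may be used once at score $w_{ij}$, and each pair may also be used any number of times at score $w^0_{ij}$. By integrality and duality, its value is
$$W=\min_{\psi\in\mathcal R}\ \sum_vb_v\psi_v+\sum_{(i,j)\in G}(w_{ij}-\psi_i-\psi_j)^+ .$$
Take a minimizer $\psi\le1$, and let $\rho_v$ be the minimum of $\psi$ over the community of $v$. Then $\rho\in\mathcal R$. Using $\psi-\rho$ as a dual solution for $\nu(G;w^\rho)$ shows that $\Phi(\rho)\le W$. Rounding $\rho$ up into $\mathcal N$ raises $\Phi$ by at most $\delta(n\ell+dr)$.

It remains to show that $\mathcal G_a\ge W-4m\ell r$. Fix the bid edges of an integral optimal relaxed solution. The numbers of fallback edges between communities solve a transportation problem with at most $2m$ constraints. Choosing a vertex of that problem, we may assume that at most $2m$ pairs of communities carry fallback edges.

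Suppose a fallback edge $(i,j)$ is parallel to another chosen edge, and its pair of communities carries more than $2\ell r$ fallback edges. At most $2\ell r$ chosen edges touch a neighbor of $i$ or of $j$. So some fallback edge $(i',j')$ between the same two communities has $j'$ not adjacent to $i$ and $i'$ not adjacent to $j$. Replacing the two edges by $(i,j')$ and $(i',j)$ preserves the score and increases the number of distinct pairs.

When no such replacement is possible, delete the fallback edges that are still parallel to another edge. There are at most $2m\cdot2\ell r$ of them. What remains is an assignment, and since $w\ge w^0$ its true score is at least its relaxed score. ∎

### A.2 Proof of Theorem 2: Gamma Capacities

We first pass to a Poisson model with continuous weights. We then bound the difference between its value and $A$, in both directions, by a quantity $I$ that measures the influence of vertices on their potential neighbors. Finally, we make $I$ small by deleting a few vertices at random.

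#### A.2.1 Notation and Preliminaries

**The Poisson model.** Replace each pair by a $\mathrm{Poisson}(x_{ij})$ number of parallel edges. The optimum is a concave function of each multiplicity, so this does not increase its expectation. Each pair is still present with probability at least $(1-p/2)x_{ij}$, so the expectation falls by at most $pdr/2$.

Next give each edge $e$ an independent weight $\omega_e$, uniform on $[w_{ij},w_{ij}+\delta]$. This changes the optimum by at most $\delta dr$. From now on $G$ denotes this weighted multigraph, $M$ its almost surely unique optimal edge set, and $V(x)$ the expected weight of $M$. All weights lie in $[0,2]$.

Let $\mu_{ij}$ be the intensity measure of the weights of edges between $i$ and $j$. It has total mass $x_{ij}$ and density at most $x_{ij}/\delta$. We repeatedly use the Mecke equation for Poisson processes: for $F\ge0$,
$$\mathbb E\sum_{e\in G}F(e,G-e)=\sum_{i,j}\int\mathbb E\,F((i,j,\omega),G)\,\mu_{ij}(d\omega).$$

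**Marginal values.** Write $\nu(G;\beta)$ for the optimum under a capacity vector $\beta$. Put
$$h_v(G;\beta)=\nu(G;\beta)-\nu(G;\beta-\mathbf 1_v),\qquad h_v(G)=h_v(G;b)\in[0,2].$$
Let $G\setminus v$ be $G$ without the edges at $v$. This has the same effect as giving $v$ capacity zero. We use the following classical monotonicity (Shapley, 1962).

> **(M)** $h_v(G;\beta)$ is nondecreasing in each capacity on the opposite side, and nonincreasing in each other capacity on the side of $v$.

To see (M), write
$$\nu(G;\beta)=\min_{\psi\ge0}\ \sum_v\beta_v\psi_v+\sum_e(\omega_e-\psi_i-\psi_j)^+ .$$
After negating the reviewers' capacities and the papers' prices, the objective is jointly submodular. Minimizing over the prices preserves submodularity (Topkis, 1978), and this is (M).

**Offers.** The *offer* of an edge $e=(u,v)$ to $v$ is $\omega_e-h_u(G\setminus v)$. Let $T_v$ consist of the $b_v$ edges at $v$ with the largest positive offers, or of all edges with positive offers if there are fewer. Let $q_v(G)$ be the $b_v$-th largest positive offer, or zero if there is none. Let $T_R$ and $T_P$ be the unions of the sets $T_v$ over reviewers and over papers.

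A new edge $(u,v)$ of weight $\omega$ does not change the other offers to $v$. So, up to ties,
$$\text{the new edge enters }T_v\iff\omega>q_v(G)+h_u(G\setminus v). \tag{6}$$

**Influence.** For $u$ and $v$ on opposite sides, define
$$\Delta_{uv}=[h_v(G)-h_v(G\setminus u)]+[q_v(G)-q_v(G\setminus u)],\qquad I=\sum_{i,j}x_{ij}\,\mathbb E[\Delta_{ij}+\Delta_{ji}].$$
Both brackets are nonnegative by (M). For the second, deleting $u$ removes its offers to $v$ and lowers all the others.

The next two lemmas are proved in Section A.2.5.

**Lemma 5.** *Always $h_v(G)\le q_v(G)$. Moreover, $\sum_j\mathbb E[q_j(G)-h_j(G)]\le I$.*

**Lemma 6.** *Almost surely, every edge of $M$ makes positive offers to both of its endpoints. Moreover,*
$$\mathbb E\big[|M\setminus T_R|+|M\setminus T_P|\big]\le\mathbb E\big[|T_R\setminus M|+|T_P\setminus M|\big]\le I/\delta .$$

**Where the Gamma variables come from.** For $\tau\ge0$ and $s>0$, define
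$$\Lambda_v(\tau)=\sum_u\mu_{uv}\{\omega:\omega-h_u(G\setminus v)>\tau\},\qquad c_v(s)=\min\{\tau\ge0:\Lambda_v(\tau)\le s\}.$$
These functions depend only on $G\setminus v$. By continuity of $\Lambda_v$,
$$\Lambda_v(c_v(s))=\min\{s,\Lambda_v(0)\}. \tag{7}$$
Given $G\setminus v$, the number of offers above $\tau$ is Poisson with mean $\Lambda_v(\tau)$. Hence
$$\mathbb P(q_v>\tau\mid G\setminus v)=\mathbb P(\Theta_v<\Lambda_v(\tau)\mid G\setminus v).$$
That is, given $G\setminus v$, the variable $q_v(G)$ has the law of $c_v(\Theta_v)$.

Fix a pair $(i,j)$ and let $H=G\setminus\{i,j\}$. Let $c_i^j$ be the function $c_i$ for the instance with $j$ deleted, and define $c_j^i$ symmetrically. Both depend only on $H$. By (M), $c_i^j\le c_i$ and $c_j^i\le c_j$.

Given $H$, the edges of $G\setminus j$ at $i$ are independent of the edges of $G\setminus i$ at $j$. Using fresh randomness on each side, we can therefore construct $\Theta_i^j$ and $\Theta_j^i$, with the laws of $\Theta_i$ and $\Theta_j$, such that
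$$q_i(G\setminus j)=c_i^j(\Theta_i^j),\qquad q_j(G\setminus i)=c_j^i(\Theta_j^i). \tag{8}$$
Here $\Theta_i^j$ is independent of $(G\setminus i,\Theta_j^i)$, and $\Theta_j^i$ is independent of $(G\setminus j,\Theta_i^j)$.

In particular, $c_i(\Theta_i^j)$ has the law of $q_i(G)$. Thus
$$c_i(\Theta_i^j)-q_i(G\setminus j)\ge0,\qquad\mathbb E[c_i(\Theta_i^j)-q_i(G\setminus j)]\le\mathbb E\Delta_{ji}, \tag{9}$$
and symmetrically for $j$.

#### A.2.2 Bounding $V$ from Above

We construct a solution of (1). Let $y_{ij}(s,t)$ be the conditional expectation, given $\Theta_i^j=s$ and $\Theta_j^i=t$, of
$$\mu_{ij}\big\{\omega:\ \omega>c_i(\Theta_i^j)+h_j(G\setminus i)\ \text{ and }\ \omega>c_j(\Theta_j^i)+h_i(G\setminus j)\big\}.$$
Clearly $0\le y_{ij}\le x_{ij}$. Drop the second inequality and use the independence of $\Theta_i^j$ from $G\setminus i$. By (7),
$$\sum_j\mathbb E\,y_{ij}(s,\Theta_j)\le\mathbb E\,\Lambda_i(c_i(s))\le s .$$
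The constraint at each paper follows symmetrically.

By (6) and the Mecke equation, the expected number of edges between $i$ and $j$ that lie in $T_R\cap T_P$ is
$$\mathbb E\,\mu_{ij}\{\omega:\ \omega>q_i(G)+h_j(G\setminus i)\ \text{ and }\ \omega>q_j(G)+h_i(G\setminus j)\}.$$
Replacing $q_i(G)$ by $q_i(G\setminus j)$ and $q_j(G)$ by $q_j(G\setminus i)$ only enlarges this set. By (9) and the density bound, the expectation is then at most
$$\mathbb E\,y_{ij}(\Theta_i,\Theta_j)+x_{ij}\,\mathbb E[\Delta_{ij}+\Delta_{ji}]/\delta .$$
Multiply by $w_{ij}\le1$ and sum over pairs. By Lemma 6, the expected number of edges of $M$ outside $T_R\cap T_P$ is at most $I/\delta$. Also $\omega_e\le w_{ij}+\delta$ and $|M|\le dr$. Therefore
$$V(x)\le A(x,w)+\delta dr+2I/\delta. \tag{10}$$

#### A.2.3 Bounding $V$ from Below

For any nonnegative functions $c_v$, the constraints (1) imply the weak duality bound
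$$A(x,w)\le\sum_v\mathbb E[\Theta_vc_v(\Theta_v)]+\sum_{i,j}x_{ij}\,\mathbb E\big(w_{ij}-c_i(\Theta_i)-c_j(\Theta_j)\big)^+. \tag{11}$$
We apply it to the random functions $c_v$ defined above, with the $\Theta_v$ independent of $G$, and average over $G$.

**Vertex terms.** By (7), $\Lambda_v(c_v(s))=s$ whenever $c_v(s)>0$. So (6) and the Mecke equation give
$$\mathbb E[\Theta_vc_v(\Theta_v)]=\mathbb E[\Lambda_v(q_v)\,q_v]=\mathbb E\sum_{e\in T_v}q_v(G-e). \tag{12}$$

**Edge terms.** Use $c_i\ge c_i^j$, $c_j\ge c_j^i$ and (8). The term of $(i,j)$ in (11) is at most
$$\mathbb E\int\big(\omega-q_i(G\setminus j)-q_j(G\setminus i)\big)^+\mu_{ij}(d\omega).$$
We have $q_i(G\setminus j)\ge q_i(G)-\Delta_{ji}$. Lemma 5 gives $q_j(G\setminus i)\ge h_j(G\setminus i)$. So the term is at most
$$\mathbb E\int\big(\omega-q_i(G)-h_j(G\setminus i)\big)^+\mu_{ij}(d\omega)+x_{ij}\,\mathbb E\Delta_{ji}.$$
By (6), the integrand is positive exactly when the new edge enters $T_i$. Apply the Mecke equation and add the reviewers' terms (12), so that the values $q_i(G-e)$ cancel. The edge terms and the reviewer terms together are at most
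$$\mathbb E\sum_{e=(i,j)\in T_R}\big(\omega_e-h_j(G\setminus i)\big)+I. \tag{13}$$

**Paper terms.** For $e=(i,j)\in T_P$, write
$$q_j(G-e)=h_j(G\setminus i)+\big[h_j(G-e)-h_j(G\setminus i)\big]+\big[q_j(G-e)-h_j(G-e)\big].$$
Summed over $T_P$, the first bracket has expectation at most $I$. The second has expectation $\sum_j\mathbb E[\Lambda_j(q_j)(q_j-h_j)]$.

By (7), $\mathbb E\Lambda_j(q_j)^2\le\mathbb E\Theta_j^2\le2r^2$. Also $(q_j-h_j)^2\le2(q_j-h_j)$. Cauchy–Schwarz and Lemma 5 therefore bound the last sum by $2r\sqrt{dI}$. The paper terms are at most
$$\mathbb E\sum_{e=(i,j)\in T_P}h_j(G\setminus i)+I+2r\sqrt{dI}. \tag{14}$$

**Completing the bound.** Every summand in (13) and (14) is at most $2$. For $e\in M$, both summands are nonnegative by Lemma 6, and they add up to $\omega_e$. Replacing $T_R$ and $T_P$ by $M$ and using Lemma 6 again, we obtain
$$A(x,w)\le V(x)+2I/\delta+2I+2r\sqrt{dI}. \tag{15}$$

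#### A.2.4 Making the Influence Small

Draw $\alpha$ and $\alpha'$ independently and uniformly from $[0,\delta]$. Delete each reviewer with probability $\alpha$ and each paper with probability $\alpha'$. Let $x^D$ be $x$ with the deleted rows and columns set to zero, and let $I^D$ be its influence.

Fix a paper $v$, and condition on the set of deleted papers, which does not contain $v$. Let $\phi(D')\in[0,4]$ be the expectation of $h_v+q_v$ when the set of deleted reviewers is $D'$. By (M), $\phi$ is nonincreasing. Differentiating the product measure gives
$$-\frac{d}{d\alpha}\mathbb E\,\phi(D')=\sum_u\mathbb E\big[\phi(D'\setminus\{u\})-\phi(D'\cup\{u\})\big]\ \ge\ \mathbb E\sum_{u\notin D'}\big[\phi(D')-\phi(D'\cup\{u\})\big].$$
The last sum is $\sum_u\mathbb E\Delta_{uv}$ in the instance $x^D$. Its average over $\alpha\in[0,\delta]$ is therefore at most $4/\delta$. The same argument applies when $v$ is a reviewer. Since $x_{ij}\le p=\delta^3$,
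$$\mathbb EI^D\le4\delta^2(n+d).$$
Apply (10) and (15) to $x^D$ and take expectations:
$$\mathbb E\,|V(x^D)-A(x^D,w)|\le\delta dr+16\delta(n+d)+4r\delta\sqrt{d(n+d)}\le21r\delta(n+d).$$

Each pair survives with probability at least $1-\delta$. Restricting solutions to the surviving pairs shows that $V(x)-\mathbb EV(x^D)$ and $A(x,w)-\mathbb EA(x^D,w)$ both lie in $[0,2\delta dr]$. Passing to the Poisson model cost at most $pdr/2+\delta dr$. The total error is at most $25r\delta(n+d)$. ∎

#### A.2.5 Proofs of Lemmas 5–6

**Proof of Lemma 5.** If $M$ has fewer than $b_v$ edges at $v$, then $h_v=0\le q_v$. Otherwise, let $e=(u,v)$ be the edge of $M$ at $v$ with the smallest offer. This offer is at most $q_v$. By (M),
$$\begin{aligned}\nu(G;b-\mathbf 1_v)&\ge\nu(G-e;b-\mathbf 1_v-\mathbf 1_u)+h_u(G-e;b-\mathbf 1_v)\\&\ge\nu(G;b)-\omega_e+h_u(G\setminus v).\end{aligned}$$
Hence $h_v\le\omega_e-h_u(G\setminus v)\le q_v$.

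For the second claim, suppose $q_v>0$, so that $|T_v|=b_v$. An optimal solution for the capacities $b-\mathbf 1_v$ omits some edge $e=(u,v)\in T_v$. Thus $\nu(G;b-\mathbf 1_v)=\nu(G-e;b-\mathbf 1_v)$. By (M),
$$\nu(G;b)\ge\omega_e+\nu(G-e;b-\mathbf 1_v-\mathbf 1_u)\ge\omega_e+\nu(G;b-\mathbf 1_v)-h_u(G-e).$$
So $h_v\ge\omega_e-h_u(G-e)\ge q_v-[h_u(G-e)-h_u(G\setminus v)]$.

The bracket is nonnegative for every edge at $v$. In all cases, then,
$$q_v-h_v\le\sum_{e=(u,v)\in G}[h_u(G-e)-h_u(G\setminus v)].$$
Sum over papers and apply the Mecke equation. ∎

**Proof of Lemma 6.** Up to ties, a new edge $(i,j)$ of weight $\omega$ enters $M$ exactly when $\omega$ exceeds
$$t=\nu(G;b)-\nu(G;b-\mathbf 1_i-\mathbf 1_j)=h_j(G)+h_i(G;b-\mathbf 1_j).$$
By (M) and Lemma 5,
$$h_j(G\setminus i)\ \le\ t\ \le\ h_j(G)+h_i(G)\ \le\ q_i(G)+h_j(G\setminus i)+\Delta_{ij}.$$

The lower bound shows that the edges of $M$ make positive offers to their reviewers. Hence $|M|\le|T_R|$, and so $|M\setminus T_R|\le|T_R\setminus M|$.

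The upper bound and (6) show that the new edge enters $T_R\setminus M$ only if $\omega$ lies in an interval of length at most $\Delta_{ij}$. The Mecke equation and the density bound give
$$\mathbb E|T_R\setminus M|\le\sum_{i,j}x_{ij}\,\mathbb E\Delta_{ij}/\delta .$$
The symmetric statements hold for $T_P$, with $\Delta_{ji}$ in place of $\Delta_{ij}$. Adding the two completes the proof. ∎

### A.3 Proof of Theorem 3: Hardness

We use the following result of Petrank (1994). Take disjoint sets $X,Y,Z$ of size $N$, and a family of triples in $X\times Y\times Z$ with each element in at least one and at most $B$ triples. For some absolute constants $B$ and $\eta>0$, it is NP-hard to distinguish families that contain $N$ disjoint triples from families that contain at most $(1-\eta)N$.

**Construction.** The papers are the triples. Let $f(k,S)=S\cdot\mathbf 1\{k=1\}$ and $u=p/2$.

- Each element of $Y\cup Z$ is a *light* reviewer, with similarity $u$ to the triples that contain it.
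- An element of $X$ that lies in $t$ triples gives $t-1$ *heavy* reviewers, each with similarity $1-(1-u)^2\le p$ to those triples.

All other similarities are zero. We have $n+d\le(2B+1)N$.

**Bounding the expected gain.** Each reviewer bids at most once, so $\mathcal G$ is the number of papers with a bid. We may assume that each reviewer's top paper has positive similarity. Let $L_j$ count the reviewers whose top paper is $j$, with heavy reviewers counted twice. Then $\sum_jL_j=2d$ and
$$\mathbb E\mathcal G=\sum_j\varphi(L_j),\qquad\varphi(L)=1-(1-u)^L.$$
By concavity, for every integer $L\ge0$,
$$\varphi(L)\le\varphi(2)+\tfrac12\big(\varphi(3)-\varphi(1)\big)(L-2)-\zeta\,\mathbf 1\{L\ne2\},$$
where $\zeta=(1-u)u^2/2\ge p^2/16$. Summing gives $\mathbb E\mathcal G\le d\varphi(2)-\zeta\,|\{j:L_j\ne2\}|$.

If there are $N$ disjoint triples, give each of them its two light reviewers, and give every other triple one heavy reviewer. Then $\mathrm{OPT}=d\varphi(2)$.

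Otherwise, fix any orderings. For each element of $X$, choose a triple containing it that is the top paper of no heavy reviewer. The chosen triples with $L_j=2$ are disjoint, so at least $\eta N$ chosen triples have $L_j\ne2$. Hence $\mathrm{OPT}\le d\varphi(2)-\eta Np^2/16$. ∎

### A.4 Proof of Theorem 4: Suboptimality of Bid Counts

**Construction.** Take $d$ large and even, and split the papers into halves $P_1$ and $P_2$. Let $f(k,S)=S\cdot\mathbf 1\{k\le d/2\}$. There are two kinds of reviewers:

- $\lceil\sqrt d\rceil$ *keen* reviewers, with similarity $d^{-1/4}$ to $P_1$ and zero to $P_2$;
- $d$ *ordinary* reviewers, with similarity $1/d$ to $P_1$ and $\varepsilon/d$ to $P_2$.

**Orderings that maximize coverage.** Any maximizer shows $P_1$ first to all keen reviewers. A paper in $P_1$ then lacks a keen bid with probability at most $e^{-d^{1/4}}$.

Suppose an ordinary reviewer sees a paper of $P_1$ in the top half. Swapping it with a paper of $P_2$ from the bottom half loses at most $e^{-d^{1/4}}/d$ and gains at least $\varepsilon(1-\varepsilon)/d$. For large $d$, every maximizer therefore shows $P_2$ first to all ordinary reviewers. They then place $\varepsilon d/2$ bids in expectation, so $\mathbb E\mathcal G\le\lceil\sqrt d\rceil+\varepsilon d/2\le\varepsilon d$.

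**A better choice.** Show $P_1$ first to the ordinary reviewers. The expected number of their bids that share no endpoint with another of their bids is at least $\frac d2(1-1/d)^{3d/2}$. This exceeds $d/10$ for large $d$, and these bids form an assignment. ∎

## B Additional Results

### B.1 Comparison with Adaptive Policies

The following is a standard correlation-gap argument, in the manner of Yan (2011).

**Proposition 1.** *Fix an arrival order. Let $\mathrm{OPT}_{\rm ad}$ be the optimal expected gain of a policy that knows this order and observes all earlier bids. Then*
$$\mathrm{OPT}\ge\alpha_r\,\mathrm{OPT}_{\rm ad},\qquad\alpha_r=1-r^re^{-r}/r! .$$

For example, $\alpha_3>0.77$. Theorem 1 therefore also holds with $\mathrm{OPT}$ replaced by $\alpha_r\mathrm{OPT}_{\rm ad}$.

*Proof.* For each reviewer $i$, run an independent simulation of the optimal adaptive policy until $i$ arrives, and fix the ordering it shows to $i$. This is a passive policy with the same expected reviewer-side gain.

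After the real bidding, finish simulation $i$ using the real bids of $i$. Let $i$ propose to the papers assigned to $i$ in that simulation, and let each paper keep its $r$ best proposals. The expected total score of all proposals equals the expected assignment gain of the adaptive policy.

For each paper and each score threshold, the number of proposals above the threshold is a sum of independent Bernoulli variables with some mean $\mu\le r$. The expected number kept is at least $\mathbb E\min\{r,\mathrm{Poisson}(\mu)\}\ge\alpha_r\mu$. Integrating over thresholds proves the claim. ∎

### B.2 Correlated Bids

A reviewer may not show up, or may view only the papers that match a search. To model this, give each reviewer an independent hidden state $\chi_i$ with an explicitly listed finite distribution. Given the states, bids are independent. The probability that $i$ bids on $j$ may depend on $\chi_i$ and on the position, and it is always at most $p$. The reviewer-side gain is unchanged.

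**Proposition 2.** *Theorem 1 holds in this model for the following version of GAMMA. The quantities $x_{ij}$ and $y_{ij}$ are also indexed by $\chi_i$, while $z$ is not. The first two constraints of (2) are imposed for every state. The third constraint of (2) and the definition of $\bar y$ are averaged over the states.*

*Proof.* Apply Theorem 2 conditionally on all the states. In Section A.1.2, each vector of states gives an optimal solution of (2) for the weights $w^\rho$. Averaging $y_{ij}$ over the states of the reviewers other than $i$ gives a feasible solution of the modified constraints with the same expected value. So (4) still holds.

In Lemma 3, use the variables for the realized states. The bound at reviewer $i$ holds conditionally on $\chi_i$. The load at a paper is still a sum of independent terms in $[0,p]$ with mean at most $\theta_j(a)$. The reviewers' bid sets remain independent, so the rest of the proof is unchanged. ∎
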